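# Majorizing Flows and the Minimax Regret of On-line Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the on-line shortest path problem a learner chooses a path through a digraph in each trial and competes with the best fixed path. The known loss bounds are stated in terms of the depth of the graph and the number of its edges or paths. They are tight for some graphs and loose for others.

In this paper we determine the best possible bound for every acyclic digraph, up to universal constant factors. If the learner may lose $1+\varepsilon$ times as much as the best path, then for small $\varepsilon$ the optimal additive term is of order $H/\varepsilon$, where $H$ is the maximum of $\sum_e p_e\ln(1/p_e)$ over all unit flows $p$. A similar maximum gives the minimax regret for every fixed number of trials, when the distances are signed or all paths have equally many edges. One multiplicative update attains both bounds in polynomial time. The main work is in the lower bounds. They rest on a new property of flows, which we prove with a maximum principle. Finally, we show that the restrictions in our theorems are needed: without them the optimal bounds are NP-hard to approximate within any constant factor.

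**Keywords:** On-Line Algorithms, Shortest Paths, Multiplicative Updates, Minimax Regret, Majorizing Measures.

## 1. Introduction

Takimoto and Warmuth (2003) used path kernels to run the Hedge algorithm over all paths of an acyclic digraph while storing one weight per edge. Suppose that the graph has $N$ paths and depth $D$, and that all distances lie in $[0,1]$. Their bound says that the total loss $L_A$ of the algorithm and the total loss $L^*$ of the best path satisfy

$$L_A\le(1+\varepsilon)L^*+\frac{D\ln N}{\varepsilon}.\tag{1.1}$$

They pointed out that the factor $D$ makes the bound useless for deep graphs. They also showed that for a series composition it can be replaced by the largest depth of a component. This leaves a basic question: which property of a graph determines how well its paths can be learned?

We answer this question for every acyclic digraph. For all sufficiently small $\varepsilon$, the best quantity that any algorithm can put in place of $D\ln N$ is, up to universal constants,

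$$\max_p\ \sum_e p_e\ln\frac1{p_e},$$

where $p$ ranges over the unit flows from the source to the sink. For $T$ trials with distances in $[-1,1]$, the minimax value of the regret $L_A-L^*$ is, again up to universal constants,

$$\max_p\ \sum_e p_e\min\Big\{T,\sqrt{T\ln(1/p_e)}\Big\}.$$

Both results allow each edge to have its own range of distances. Both lower bounds use distance vectors that are independent and identically distributed over the trials. So on every such graph an adaptive adversary gains only a constant factor over a memoryless one.

The difficulty is to make all edges hard at once. An edge with flow $p_e$ should cost the learner as much as a choice among $1/p_e$ experts. If the values $\ln(1/p_e)$ are all about the same, then one can sample nearly disjoint paths and treat them as experts. In general a path passes through edges of many scales, and the best path must be lucky on all scales together.

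We show that every flow can be perturbed at random so that all edges, except those on a single path, have the same relative variance up to a factor of two. Repeating this perturbation produces a binary tree of flows. An edge with flow $p_e$ essentially belongs to one node of this tree, at a depth of order $\ln(1/p_e)$. The tree tells the adversary which edges to correlate.

**Paper outline:** Section 2 defines the problem and states the two main theorems. Section 3 gives a dual form of the formulas and some examples. Section 4 contains the algorithm. In Section 5 we prove the property of flows mentioned above, and in Section 6 we build the tree. Section 7 derives the lower bounds and a consequence for Gaussian edge lengths. Section 8 gives the hardness results, and Section 9 lists open problems. Two routine proofs are placed in the appendices.

**Relationship to previous work:** Kalai and Vempala (2005) gave another efficient algorithm for the problem. The closest work is that of Koolen, Warmuth and Kivinen (2010), whose Component Hedge algorithm applies a multiplicative update to a flow. On a graph with $m$ edges it replaces $D\ln N$ by $O(D\ln(2m/D))$. They, and Audibert, Bubeck and Lugosi (2014), prove matching lower bounds for particular classes of concepts. For an arbitrary graph in which no edge lies on all paths, comparing two paths gives a lower bound of order $D$. This leaves a logarithmic gap, and neither end of it is correct in general.

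Fan et al. (2025) study a different model, in which the loss of each whole path lies in $[-1,1]$. They show that Hedge is then within a factor $O(\sqrt{\ln m})$ of optimal on every combinatorial class. Maiti et al. (2025) ask for bounds that are tight for each fixed class under bandit feedback.

Our algorithm combines known ingredients. These are Component Hedge, the linear update factors of Cesa-Bianchi, Mansour and Stoltz (2007), and one learning rate per coordinate (Bubeck et al., 2019; Chen, Luo and Wei, 2021). Our contribution is the characterization, and in particular Sections 5–8. The dual formula is modeled on the majorizing measure theorem of Talagrand (1987), which closed a similar logarithmic gap for Gaussian processes. In that theorem the correlations are given, whereas we have to construct them. Section 5 adapts equilibrium charges and the maximum principle from the potential theory of Markov chains (see Kemeny, Snell and Knapp, 1976). The martingale of flows in Section 6 is in the spirit of stochastic localization (Eldan, 2013).

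## 2. The On-line Shortest Path Problem

Let $G$ be an acyclic digraph with a source, a sink and $m$ edges. Parallel edges are allowed. A *path* always leads from the source to the sink, and we assume that every edge lies on a path. Each edge $e$ has a *range* $c_e>0$. For a vector $x$ indexed by the edges we write

$$x(P)=\sum_{e\in P}x_e\qquad\text{and}\qquad \operatorname{len}(x)=\max_P x(P).$$

A *flow* is a non-negative flow of value one from the source to the sink. Flows are exactly the convex combinations of the indicator vectors $1_P$ of paths. Hence $p\cdot x\le\operatorname{len}(x)$ for every flow $p$.

Let $p(u)$ be the amount of flow through the vertex $u$, and give each edge $e$ leaving $u$ the probability $w_e=p_e/p(u)$. The resulting random path contains $e$ with probability $p_e$. We call it the *random path of $p$*. Thus choosing a flow amounts to choosing probabilistic edge weights in the sense of Takimoto and Warmuth (2003).

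Trial $t=1,\dots,T$ consists of three steps.

1. The algorithm chooses a flow $p_t$.
2. A distance $d_{t,e}$ is revealed for every edge $e$.
3. The algorithm is charged the expected length $\lambda_t=p_t\cdot d_t$ of its random path.

Let $L_A=\sum_t\lambda_t$ and $L^*=\min_P\sum_t d_t(P)$. We measure the difficulty of $G$ in two ways.

The first has the form (1.1). Let $b_\varepsilon(G)$ be the infimum of all $b$ such that some algorithm guarantees $L_A\le(1+\varepsilon)L^*+b$ for every $T$ and all distances $d_{t,e}\in[0,c_e]$. Define

$$H(G)=\max_{\text{flows }p}\ \sum_e c_e\,p_e\ln\frac1{p_e}.$$

**Theorem 1** *There are universal constants $C,\varepsilon_0>0$ such that for every acyclic digraph $G$, all ranges, and all $0<\varepsilon\le\varepsilon_0$,*

$$\frac{H(G)}{C\varepsilon}\le b_\varepsilon(G)\le\frac{C\,H(G)}{\varepsilon}.$$

The second fixes the number of trials. Let $R_T(G)$ be the minimax value of $L_A-L^*$ over $T$ trials with distances $d_{t,e}\in[-c_e,c_e]$. Define

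$$\Gamma_T(G)=\max_{\text{flows }p}\ \sum_e c_e\,p_e\min\Big\{T,\sqrt{T\ln(1/p_e)}\Big\}.$$

**Theorem 2** *There is a universal constant $C$ such that for every acyclic digraph $G$, all ranges, and all $T\ge1$,*

$$\Gamma_T(G)/C\le R_T(G)\le C\,\Gamma_T(G).$$

In both theorems the upper bound is attained in polynomial time per trial. The lower bounds hold in expectation against i.i.d. distance vectors, so they also apply to randomized algorithms.

If all paths have the same number of edges, then subtracting $1/2$ from every distance does not change the regret. For such graphs Theorem 2 with $c_e=1/2$ covers distances in $[0,1]$.

Call an edge a *bridge* if it lies on every path. Contracting a bridge changes none of the four quantities above, and all four are zero if every edge is a bridge. So in Sections 3–7 we assume that $G$ has no bridges. By Menger's theorem, $G$ then has two edge-disjoint paths.

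## 3. Majorizing Flows

We treat the two formulas together. Let $\omega(a)$ be one of the functions $a$, $\min\{T,\sqrt{Ta}\}$ and $\sqrt a$. Each is concave and non-decreasing, with $\omega(0)=0$. Hence $\omega$ is subadditive and $\omega(a)/a$ is non-increasing. Put $a(x)=1+\ln(1/x)$ and

$$S=\max_{\text{flows }p}\sum_e c_e\,p_e\,\omega\big(\ln(1/p_e)\big),\qquad M(q)=\max_P\sum_{e\in P}c_e\,\omega\big(a(q_e)\big).$$

We use the conventions $\omega(a(0))=\sup\omega$ and $0\cdot\infty=0$. For the first two choices of $\omega$, the number $S$ is $H(G)$ and $\Gamma_T(G)$, respectively.

The next lemma shows that $S$ is of the same order as the minimum of $M(q)$ over all flows. We call a flow $q$ with $M(q)=O(S)$ a *majorizing flow*.

**Lemma 3**

*(a) We have $\omega(1)\operatorname{len}(c)\le5S$.*

*(b) Every flow $q$ satisfies $S\le2M(q)$.*

*(c) There is a flow $q$ with*
$$M(q)=\sum_e q_e\,c_e\,\omega(a(q_e))\le6S.$$
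*If $\omega$ is unbounded, then $q$ is positive on all edges and every path attains the maximum in $M(q)$.*

*(d) A positive flow $q$ with $M(q)\le48S$ can be found in polynomial time.*

**Proof** (a) Let $P$ attain $\operatorname{len}(c)$. Let $h$ be the average of two edge-disjoint paths, and put $p=(1_P+h)/2$. On the edges of $P$ we have $1/2\le p_e\le3/4$. Therefore
$$p_e\,\omega(\ln(1/p_e))\ge p_e\ln(1/p_e)\,\omega(1)\ge\omega(1)/5.$$

(b) The function $x\,\omega(a(x))$ is non-decreasing on $(0,1]$, because it is the product of the non-decreasing functions $x\,a(x)$ and $\omega(a(x))/a(x)$. Treating the cases $p_e\ge q_e$ and $p_e<q_e$ separately, we get
$$p_e\,\omega(\ln(1/p_e))\le(p_e+q_e)\,\omega(a(q_e)).$$
Now multiply by $c_e$ and sum over the edges.

(c) As for traffic equilibria (Beckmann, McGuire and Winsten, 1956), let $q$ be a flow that maximizes the concave function

$$F(p)=\sum_e c_e\int_0^{p_e}\omega(a(x))\,dx.\tag{3.1}$$

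The derivative of $F$ at $q$ in the direction $1_P-q$ is not positive. So for every path $P$,
$$\sum_{e\in P}c_e\,\omega(a(q_e))\le\sum_e q_e\,c_e\,\omega(a(q_e)).$$
The right side is the average of the left side over the random path of $q$, and hence it equals $M(q)$. By subadditivity and (a), it is at most $S+\omega(1)\operatorname{len}(c)\le6S$.

If $\omega$ is unbounded, then finiteness of $M(q)$ forces $q>0$. Every path then has positive probability, and so every path attains equality.

(d) An approximate maximizer of $F$ suffices. See Appendix A. ■

### 3.1 Examples

Both $H$ and $\Gamma_T$ are additive under series composition. This explains why the depth of the whole graph is irrelevant in the improved bound of Takimoto and Warmuth (2003). The following table gives orders of magnitude for unit ranges and $T\ge\ln m$.

| graph | $D\ln N$ | $D\ln(2m/D)$ | $H$ | $\Gamma_T/\sqrt T$ |
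|---|---|---|---|---|
| $n$ pairs of parallel edges in series | $n^2$ | $n$ | $n$ | $n$ |
| the same, followed by $2^{n^2}$ parallel edges | $n^3$ | $n^3$ | $n^2$ | $n$ |
| directed $n\times n$ grid | $n^2$ | $n\ln n$ | $n\ln n$ | $n\sqrt{\ln n}$ |
| complete acyclic digraph on $n$ vertices | $n^2$ | $n\ln n$ | $n$ | $n$ |

For the grid, the lower bounds come from the average of the paths that make all their vertical steps in one column. The upper bounds hold because there are $O(n)$ layers of $O(n)$ edges each.

For the last graph, the uniform distribution on the paths gives the edge $(i,j)$ a flow of at least $2^{-(j-i+1)}$. Parts (a) and (b) of Lemma 3 then give the entries.

## 4. A Multiplicative Update on Flows

The algorithm has a positive initial vector $q$ and a learning rate $\eta_e>0$ for each edge. It keeps one weight per edge, starting from $v_{1,e}=q_e$, and updates it by

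$$v_{t+1,e}=v_{t,e}\,(1-\eta_ed_{t,e}).\tag{4.1}$$

In trial $t$ it uses the flow $p_t$ that minimizes

$$f_t(p)=\sum_e\frac1{\eta_e}\Big(p_e\ln\frac{p_e}{v_{t,e}}-p_e\Big).\tag{4.2}$$

The minimizer is positive. On an edge $e=(u,u')$ it has the form $p_{t,e}=v_{t,e}(K_{u'}/K_u)^{\eta_e}$ for certain positive numbers $K_u$. This resembles the Weight Pushing algorithm, except that here the numbers $K_u$ restore conservation of flow.

**Theorem 4** *Assume that $|\eta_ed_{t,e}|\le1/2$ for all $t$ and $e$. Then for every path $P$,*

$$L_A\le\sum_t d_t(P)+\sum_{e\in P}\Big(\eta_e\sum_t d_{t,e}^2+\frac{\ln(1/q_e)}{\eta_e}\Big)+\sum_e\frac{q_e}{\eta_e}.$$

**Proof** By the optimality of $p_t$, every flow $p$ satisfies
$$f_t(p)-f_t(p_t)\ge\sum_e\frac1{\eta_e}\Big(p_e\ln\frac{p_e}{p_{t,e}}-p_e+p_{t,e}\Big).$$
Put $b_e=1-\eta_ed_{t,e}$. Using (4.1) and the inequality $x\ln(x/y)-x\ge-y$, we get
$$f_{t+1}(p)-f_t(p_t)\ge\sum_e\frac1{\eta_e}\Big(p_e\ln\frac{p_e}{p_{t,e}b_e}-p_e+p_{t,e}\Big)\ge\sum_e\frac{p_{t,e}(1-b_e)}{\eta_e}=\lambda_t.$$
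Taking $p=p_{t+1}$ and summing over $t$ gives $L_A\le f_{T+1}(1_P)-f_1(p_1)$.

The same inequality shows that $f_1(p_1)\ge-\sum_eq_e/\eta_e$. To bound $f_{T+1}(1_P)$, use $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. ■

Now take $q$ from Lemma 3(d) and write $a_e=a(q_e)$.

**Proof of the upper bound in Theorem 1** Let $\omega(a)=a$, $\varepsilon\le1/2$ and $\eta_e=\varepsilon/c_e$. Then $\eta_ed_{t,e}^2\le\varepsilon d_{t,e}$, and Theorem 4 gives
$$L_A\le(1+\varepsilon)L^*+2M(q)/\varepsilon\le(1+\varepsilon)L^*+96H(G)/\varepsilon.\qquad■$$

**Proof of the upper bound in Theorem 2** Let $\omega(a)=\min\{T,\sqrt{Ta}\}$. If $a_e\le T$, put $\eta_e=\sqrt{a_e/T}/(2c_e)$. If $a_e>T$, put $\eta_e=a_e/(c_eT)$ and report the distance of $e$ to the algorithm as zero.

By Theorem 4, the regret for the reported distances is at most $\frac52M(q)+2M(q)$. The edges with $a_e>T$ have total range at most $M(q)/T$ on every path. So their true distances add at most $2M(q)$ to the regret. Since $M(q)\le48\,\Gamma_T(G)$, the bound follows. ■

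The function (4.2) is strongly convex on the set of flows. A flow within $\ell_1$-distance $1/t^2$ of $p_t$ can therefore be computed in polynomial time (Grötschel, Lovász and Schrijver, 1988). The update (4.1) does not use $p_t$, so these errors do not propagate. They add at most $2\max_ec_e$ to the loss, which is absorbed in the bounds by Lemma 3(a).

## 5. Circulations That Are Proportional to a Flow

A *circulation* is a real vector on the edges whose inflow equals its outflow at every vertex, including the source and the sink. Circulations are the directions in which a flow can move.

We would like to move a flow at random so that every edge changes by about the same fraction of its value. Some exceptions are unavoidable. If two parallel edges carry $0.99$ and $0.01$, then both must change by the same amount. The next theorem says that all exceptions can be confined to one path.

**Theorem 5** *For every flow $p$ there are circulations $y^1,\dots,y^r$, with $r=m^2$, and a path $Q$ such that*

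$$\sum_{i=1}^r(y^i_e)^2\le2p_e^2\ \text{ for all }e,\qquad\sum_{i=1}^r(y^i_e)^2\ge p_e^2\ \text{ for all }e\notin Q.$$

**Proof** Delete the edges with zero flow, and let $\mathbf P$ be the random path of $p$. Call two edges *incomparable* if no path contains both.

For each incomparable pair $\pi=\{e,e'\}$, taken in some fixed order, define a vector $h^\pi$ by $h^\pi_e=1/p_e$, $h^\pi_{e'}=-1/p_{e'}$, and zero elsewhere. For each edge $f$ let
$$\phi^\pi_f=\mathbb E\big[h^\pi(\mathbf P)\mid f\in\mathbf P\big].$$
The vector with components $p_f\phi^\pi_f$ equals $\mathbb E[h^\pi(\mathbf P)1_{\mathbf P}]$. It is a linear combination of paths whose coefficients sum to $\mathbb E[h^\pi(\mathbf P)]=0$. Hence it is a circulation.

Write
$$\phi^\pi_f=h^\pi_f+\alpha^\pi_f+\beta^\pi_f,$$
where $\alpha^\pi_f$ and $\beta^\pi_f$ are the contributions of the edges of $\mathbf P$ after $f$ and before $f$. We claim that at most one of the three terms is non-zero.

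If $f\in\pi$, then $\alpha^\pi_f=\beta^\pi_f=0$, because the other edge of $\pi$ is not on $\mathbf P$. If $\alpha^\pi_f$ and $\beta^\pi_f$ were both non-zero, then one edge of $\pi$ could follow $f$ and one could precede it. These edges are different, since $G$ is acyclic, and they would lie on a common path. This proves the claim.

Next we choose a weight for each pair. For a vector $\theta$ with components $\theta_\pi\in[0,1]$, let
$$V_f(\theta)=\sum_\pi\theta_\pi(\phi^\pi_f)^2.$$
If $f\in\pi$, then $V_f(\theta)\ge\theta_\pi$. So the continuous map
$$\theta_\pi\ \longmapsto\ \max\Big\{0,\ \theta_\pi+1-\max_{f\in\pi}V_f(\theta)\Big\}$$
sends the unit cube to itself. By Brouwer's theorem it has a fixed point $\theta$. At this point every pair $\pi$ satisfies

$$\max_{f\in\pi}V_f\ge1,\qquad\text{with equality if }\theta_\pi>0.\tag{5.1}$$

In particular, no two edges with $V_f<1$ are incomparable. Sorting these edges topologically and joining consecutive ones gives a path $Q$ that contains all of them.

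It remains to show that $V_f\le2$ for all $f$. Let
$$A_f=\sum_\pi\theta_\pi(h^\pi_f+\alpha^\pi_f)^2,\qquad B_f=\sum_\pi\theta_\pi(h^\pi_f+\beta^\pi_f)^2.$$
By the claim, $\max\{A_f,B_f\}\le V_f\le A_f+B_f$. We prove $A_f\le1$ by induction, starting from the sink.

If $f$ belongs to a pair with $\theta_\pi>0$, then $A_f\le V_f\le1$ by (5.1). Otherwise $h^\pi_f=0$ whenever $\theta_\pi>0$. By the Markov property,
$$\alpha^\pi_f=\sum_gw_g\,(h^\pi_g+\alpha^\pi_g),$$
where $g$ ranges over the edges that leave the head of $f$. The sum is empty if the head is the sink. Jensen's inequality now gives $A_f\le\sum_gw_gA_g\le1$.

The probability of a path is the product of its edge flows divided by the product of the flows through its internal vertices. This expression is unchanged when all edges are reversed. So the same induction, starting from the source, gives $B_f\le1$.

The circulations $y^\pi_f=\sqrt{\theta_\pi}\,p_f\phi^\pi_f$ satisfy $\sum_\pi(y^\pi_f)^2=V_f\,p_f^2$. We pad their list with zero vectors to length $m^2$. ■

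## 6. From Circulations to Correlated Distances

We now use Theorem 5 to decide which edges the adversary should tie together.

### 6.1 Splitting a Flow

The first step replaces a flow by a random flow with the same mean. Property (c) below says that the flow on an edge becomes more concentrated. Property (b) says that it does not grow too fast.

**Lemma 6** *For every flow $p$ there are a random flow $p'$ and a random edge set $B$, taking finitely many values, such that*

*(a) $\mathbb E[p'_e]=p_e$ for all $e$;*

*(b) $\mathbb E[(p'_e)^2]\le\exp(32)\,p_e^2$ for all $e$;*

*(c) $\mathbb E\big[\sqrt{p'_e}\,I(e\notin B)\big]\le\exp(-1)\sqrt{p_e}$ for all $e$;*

*(d) $\sum_{e\in B}x_e\le2\operatorname{len}(x)$ for every non-negative vector $x$.*

Here $I(\cdot)$ denotes the indicator of an event.

**Proof** Start from $p^{(0)}=p$ and make $32r$ steps, where $r=m^2$. In step $n=0,1,\dots$, apply Theorem 5 to $p^{(n)}$, obtaining circulations $y^i$ and a path $Q_n$. Choose $i$ and a sign uniformly at random, and put
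$$p^{(n+1)}=p^{(n)}\pm y^i/\sqrt2.$$
This is a flow, because $|y^i_e|\le\sqrt2\,p^{(n)}_e$.

Let $p'$ be the last flow. Let $B$ consist of the edges that lie on more than half of the paths $Q_n$. Then (a) is clear, and (d) follows by averaging $x(Q_n)$ over $n$.

If $p^{(n)}_e>0$, then step $n$ multiplies it by $1+\zeta$, where $\zeta$ is conditionally symmetric, $|\zeta|\le1$ and $\mathbb E[\zeta^2]\le1/r$. This gives (b).

If moreover $e\notin Q_n$, then $\mathbb E[\zeta^2]\ge1/(2r)$. Since $(\sqrt{1+x}+\sqrt{1-x})/2\le1-x^2/8$, in that case
$$\mathbb E\sqrt{1+\zeta}\le\exp\big(-1/(16r)\big).$$
In every case $\mathbb E\sqrt{1+\zeta}\le1$. Let $g_n$ be the number of $j<n$ with $e\notin Q_j$. It follows that
$$\sqrt{p^{(n)}_e}\,\exp\big(g_n/(16r)\big)$$
is a supermartingale. If $e\notin B$, then $g_{32r}\ge16r$, and (c) follows. ■

### 6.2 A Tree of Flows

Fix a flow $p$. Call an edge *light* if $0<p_e\le\exp(-200)$. The *level* $k_e$ of a light edge is the largest power of two that is at most $\ln(1/p_e)/100$. Thus $k_e\ge2$.

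For each level $k=2,4,8,\dots$ let $Z^{(k)}$ be a random variable with mean zero. Let $\mu_k$ be the expected maximum of $2^{k/2}$ independent copies of $Z^{(k)}$.

A *grouping* is a family of disjoint sets of edges, called groups, each of which is given a level. A group of level $k$ receives its own independent copy of $Z^{(k)}$. We write $Z_e$ for the variable of the group that contains $e$, and put $Z_e=0$ if there is none.

**Theorem 7** *Let $s_e\ge0$ be given for the light edges, and put $z_e=s_e\mu_{k_e}$. Put $s_e=z_e=0$ on the other edges. Then there is a grouping of the light edges, in which $e$ lies in a group of level $k_e$, such that*

$$\mathbb E\Big[\max_P\sum_{e\in P}s_eZ_e\Big]\ge\frac45\,p\cdot z-\frac1{10}\operatorname{len}(z).$$

**Proof** We may assume that there is a light edge. Build a complete binary tree whose depth $J$ is the largest level of an edge, and put the flow $p$ at its root. If a node holds a flow, then each of its children $u$ receives an independent draw $(p^u,B^u)$ from Lemma 6 applied to that flow.

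The *owner* of a light edge $e$ is a node $u$ of depth $k_e$ that maximizes $p^u_e$, with ties broken by a fixed order. Edges with the same owner form a group. We prove the inequality on average over the tree, which suffices.

*The owner holds most of the flow.* Fix a light edge $e$ and write $k=k_e$. Let $x^u=p^u_e$ if $e$ belongs to none of the sets $B^v$ on the way from the root to $u$, including $B^u$. Let $x^u=0$ otherwise. For the nodes of depth $k$ we have

$$\max_up^u_e\ge\max_ux^u\ge\sum_ux^u-\sum_{\{u,u'\}}\sqrt{x^ux^{u'}},\tag{6.1}$$

where the last sum is over unordered pairs of distinct nodes.

There are $2^{k+i-2}$ pairs whose last common ancestor lies $i$ steps above them. Given the tree down to that ancestor, the two branches are independent. So by Lemma 6(a) and (c), each such pair satisfies $\mathbb E\sqrt{x^ux^{u'}}\le\exp(-2i)\,p_e$. The last sum in (6.1) therefore has expectation at most
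$$2^kp_e\sum_{i\ge1}2^{i-2}\exp(-2i)\le0.093\cdot2^kp_e.$$

For the first sum, fix a branch $v_1,\dots,v_J$, where $v_i$ has depth $i$. By Lemma 6(a),
$$p_e-\mathbb E[x^{v_k}]\le\sum_{i=1}^k\mathbb E\big[p^{v_i}_e\,I(e\in B^{v_i})\big].$$
To each term apply $X\,I(A)\le\tau I(A)+X^2/\tau$ with $\tau=\exp(-50k)$. By Lemma 6(b) and $p_e\le\exp(-100k)$,
$$\mathbb E[(p^{v_i}_e)^2]/\tau\le\exp(-18k)\,p_e.$$
Also $k\exp(-18k)\le0.007$. All branches have the same distribution, so (6.1) gives

$$2^{-k}\,\mathbb E\Big[\max_up^u_e\Big]\ge0.9\,p_e-\sum_{i=1}^J\exp(-50i)\Pr(e\in B^{v_i}).\tag{6.2}$$

*Choosing a lucky branch.* For each level $k\le J$, give every node $u$ of depth $k$ a copy $Z_u$ of $Z^{(k)}$. These variables are independent of each other and of the tree. An edge receives the variable of its owner.

Let $\xi_1$ be a uniformly random node of depth one. For $k=2,4,\dots,J$, consider the $2^{k/2}$ descendants of $\xi_{k/2}$ at depth $k$. Let $\xi_k$ be the one with the largest variable, breaking ties at random. By symmetry, $\xi_k$ is uniform on the nodes of depth $k$. Since $p^{\xi_J}$ is a flow,

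$$\max_P\sum_{e\in P}s_eZ_e\ge\sum_es_eZ_e\,p^{\xi_J}_e.\tag{6.3}$$

Fix a light edge $e$ with level $k$ and owner $o$. Condition on all variables $Z_u$, on the chosen nodes, and on the tree down to depth $k$. Lemma 6(a) then shows that $\mathbb E[Z_o\,p^{\xi_J}_e]=\mathbb E[Z_o\,p^{\xi_k}_e]$.

Now fix the tree, and consider $\mathbb E[Z_o\,I(\xi_k=u)]$ for a node $u$ of depth $k$.

- If $u=o$, then it equals $2^{-k}\mu_k$.
- If $u\ne o$ has the same ancestor as $o$ at depth $k/2$, then it equals $-2^{-k}\mu_k/(2^{k/2}-1)$. This follows from symmetry and $\mathbb E[Z_o]=0$.
- For all other $u$ it is zero, by independence.

So for the fixed tree,
$$\mathbb E\big[Z_o\,p^{\xi_k}_e\big]\ge2^{-k}\mu_k\Big(p^o_e-\sum_{u\ne o}p^u_e\Big)=2^{-k}\mu_k\Big(2\max_up^u_e-\sum_up^u_e\Big).$$
Average this over the tree, and use (6.2) and Lemma 6(d). The right side of (6.3) then has expectation at least
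$$0.8\,p\cdot z-4\operatorname{len}(z)\sum_{i\ge1}\exp(-50i),$$
which proves the theorem. ■

## 7. Lower Bounds

We apply Theorem 7 to the flow $q$ of Lemma 3(c). For this flow the longest path is no longer than the average one, so the error term is harmless. Throughout this section $a_e=a(q_e)$ and $\gamma=M(q)$. Recall that $\gamma\ge S/2$.

**Lemma 8** *Let $\sigma>0$, and assume that $\mu_k\ge\sigma\,\omega(k)$ for all levels $k\le2\max_ea_e$. Then there are numbers $s_e\in[0,c_e]$ and a grouping such that the level of each grouped edge $e$ is at most $2a_e$, and*

$$\mathbb E\Big[\max_P\sum_{e\in P}s_eZ_e\Big]\ge\frac{\sigma\gamma}{2000}.$$

**Proof** First assume that the light edges of $q$ contribute at least half of $\gamma=\sum_eq_ec_e\omega(a_e)$. A light edge has $a_e\le201k_e$, and so $\sigma\omega(a_e)\le201\mu_{k_e}$. We can therefore choose $s_e\le c_e$ so that $z_e=\sigma c_e\omega(a_e)/201$ on the light edges. Theorem 7 gives the lower bound
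$$\frac{\sigma}{201}\Big(\frac45\cdot\frac\gamma2-\frac\gamma{10}\Big)\ge\frac{\sigma\gamma}{2000}.$$

Otherwise, the edges with $a_e\le201$ contribute at least half of $\gamma$. Hence $\gamma\le402\,\omega(1)\operatorname{len}(c)$. Let $P$ attain $\operatorname{len}(c)$. One of two edge-disjoint paths, say $P'$, shares at most half of the total range of $P$.

Let $P\setminus P'$ be the only group, give it level $2$, and put $s_e=c_e$. Using only the paths $P$ and $P'$, we get the lower bound
$$\frac{\operatorname{len}(c)}2\,\mathbb E\max\{Z^{(2)},0\}\ge\frac{\operatorname{len}(c)}4\,\mu_2\ge\frac{\sigma\,\omega(1)\operatorname{len}(c)}4\ge\frac{\sigma\gamma}{2000}.\qquad■$$

We also need the following standard estimate, which is proved in Appendix B.

**Lemma 9** *Let $\rho\le1/2$ and $T\rho\ge1/2$, and let $h\ge1$ be an integer. The minimum of $2^h$ independent binomial variables with parameters $T$ and $\rho$ has expectation at most $T\rho-\frac18\min\{T\rho,\sqrt{hT\rho}\}$.*

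**Proof of the lower bound in Theorem 2** Let $\omega(a)=\min\{T,\sqrt{Ta}\}$. Let each $Z^{(k)}$ be a sum of $T$ independent random signs. Lemma 9 with $\rho=1/2$ and $h=k/2$ gives $\mu_k\ge\omega(k)/8$. Take the grouping and the numbers $s_e$ from Lemma 8.

In each trial, every group draws a random sign. Each of its edges gets the distance $-s_e$ times this sign. The remaining edges get distance zero. Every algorithm has $\mathbb E[L_A]=0$, while
$$-\mathbb E[L^*]=\mathbb E\Big[\max_P\sum_{e\in P}s_eZ_e\Big]\ge\frac{\gamma}{16000}\ge\frac{\Gamma_T(G)}{32000}.\qquad■$$

In Theorem 1 the distances must be non-negative. Their means must then be chosen so that no path is better than another in expectation. The flow $q$ provides such means.

**Proof of the lower bound in Theorem 1** Let $\omega(a)=a$. By Lemma 3(c), all $a_e$ are finite and

$$\sum_{e\in P}c_ea_e=\gamma\quad\text{for every path }P.\tag{7.1}$$

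Let $\nu\ge1$, and let $T\ge2\nu\max_ea_e$ be an integer. For each level $k\le2\max_ea_e$, put $\rho_k=\nu k/(2T)\le1/2$. Let $Z^{(k)}=(T\rho_k-X)/2$, where $X$ is binomial with parameters $T$ and $\rho_k$. Lemma 9 gives $\mu_k\ge\sqrt\nu\,k/32$. Take the grouping and the numbers $s_e$ from Lemma 8.

In each trial, every group of level $k$ draws a bit $\chi$ that is one with probability $\rho_k$. Its edges get the distances
$$d_{t,e}=\frac{\nu c_ea_e}T+\frac{s_e}2(\chi-\rho_k).$$
The remaining ed> edges get only the first term. Since $k\le2a_e$ and $s_e\le c_e$, all distances lie in $[0,c_e]$.

By (7.1), every path has expected length $\nu\gamma/T$ in every trial. So every algorithm has $\mathbb E[L_A]=\nu\gamma$. On the other hand, with $\kappa=1/64000$, Lemma 8 gives
$$\mathbb E[L^*]\le\nu\gamma-\kappa\sqrt\nu\,\gamma.$$
Taking expectations in $L_A\le(1+\varepsilon)L^*+b$ yields $b\ge(\kappa\sqrt\nu-\varepsilon\nu)\gamma$. For $\varepsilon\le\kappa/2$ we may choose $\sqrt\nu=\kappa/(2\varepsilon)$. Then
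$$b\ge\frac{\kappa^2\gamma}{4\varepsilon}\ge\frac{\kappa^2H(G)}{8\varepsilon}.\qquad■$$

### 7.1 Gaussian Edge Lengths

Meilijson and Nádas (1979) bounded the expected length of the longest path over all joint distributions with given marginals. Our construction shows that for Gaussian marginals, a jointly Gaussian distribution is already within a constant factor of the worst case.

**Corollary 10** *Let $S=\max_p\sum_ec_ep_e\sqrt{\ln(1/p_e)}$. Every random vector $g$ with marginals $N(0,c_e^2)$ satisfies $\mathbb E[\operatorname{len}(g)]\le15S$. Some jointly Gaussian vector with these marginals satisfies $\mathbb E[\operatorname{len}(g)]\ge S/C$, where $C$ is universal.*

**Proof** Let $\omega(a)=\sqrt a$. For the upper bound we use the argument of Meilijson and Nádas. With $\tau_e=c_e\sqrt{2a_e}$,
$$\operatorname{len}(g)\le\operatorname{len}(\tau)+\sum_e\max\{g_e-\tau_e,0\}.$$
The term for $e$ has expectation at most $c_e\exp(-a_e)\le c_eq_e$. So $\mathbb E[\operatorname{len}(g)]\le(\sqrt2+1)\gamma\le15S$.

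For the lower bound apply Lemma 8 to standard Gaussian variables, for which $\mu_k$ is of order $\sqrt k$. Then add independent Gaussian noise to raise each variance to $c_e^2$. By convexity this does not decrease the expectation. ■

## 8. Limits of the Characterization

Theorem 2 uses centered ranges, and both main theorems exclude cycles. We now show that without these restrictions there is no efficiently computable formula, unless P = NP.

We use two known results. For every $\delta>0$ it is NP-hard to approximate the independence number of an $n$-vertex graph within a factor $n^{1-\delta}$ (Zuckerman, 2007). It is also NP-hard to decide whether a digraph contains vertex-disjoint paths between two given pairs of vertices (Fortune, Hopcroft and Wyllie, 1980).

**Theorem 11** *For distances in $[0,1]$, each of the following is NP-hard to approximate within any constant factor:*

*(a) the minimax regret on an acyclic digraph, with $T$ given in unary;*

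*(b) the number $b_\varepsilon(G)$ on a digraph with cycles, for any fixed $\varepsilon\le\varepsilon_0$.*

**Proof** (a) Take an undirected graph on $\{1,\dots,n\}$ with independence number $\alpha\ge2$. For each $i$, build a path $P_i$ from three chains:

- an entry chain of $n$ edges from the source to a vertex $u_i$;
- a middle chain of $n^3$ edges from $u_i$ to a vertex $v_i$;
- an exit chain of $n$ edges from $v_i$ to the sink.

For adjacent $i$ and $j$, add the edges $(u_i,v_j)$ and $(u_j,v_i)$. Finally, add a separate path of $n$ edges from the source to the sink. Let $T=n^6$.

We show that the minimax regret is $\Theta(n^5\sqrt{\ln\alpha})$. This suffices, because a number $x$ with $x\le\ln\alpha\le Cx$ determines $\alpha$ within a factor $n^{1-1/C}$.

For the lower bound, fix a largest independent set. For each $i$ in this set, give distance zero to the entry and exit chains. In each trial, give all edges of its middle chain a common random bit with mean $1/n^2$. All other edges get distance one. Since the set is independent, every path has expected length at least $n$, and its own paths $P_i$ have expected length exactly $n$. By Lemma 9 the expected regret is at least $n^5\sqrt{\lfloor\log_2\alpha\rfloor}/8$.

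For the upper bound we use minimax duality (Abernethy et al., 2009). It states that the minimax regret is the supremum, over random sequences of distances, of
$$\mathbb E\Big[\sum_t\min_P\bar d_t(P)-\min_P\sum_td_t(P)\Big],$$
where $\bar d_t$ is the conditional mean of $d_t$ given the past. With $\delta_t(P)=\bar d_t(P)-\min_{P'}\bar d_t(P')\ge0$, this equals

$$\mathbb E\max_P\sum_t\big(\bar d_t(P)-d_t(P)-\delta_t(P)\big).\tag{8.1}$$

There are at most $n^2+1$ paths, and each has at most $2n+1$ edges outside the middle chains. By Azuma's inequality these edges contribute $O(n\sqrt{T\ln n})=O(n^5)$ to (8.1).

Let $x_{t,i}\in[0,n^3]$ be the length of the $i$th middle chain in trial $t$, and let $\bar x_{t,i}$ be its conditional mean. Put
$$Y_i=\sum_t(\bar x_{t,i}-x_{t,i}),\qquad U_{t,i}=\sum_{s\le t}\bar x_{s,i},\qquad\Delta_{t,i}=\sum_{s\le t}\delta_s(P_i).$$
It remains to bound $\mathbb E\max_i(Y_i-\Delta_{T,i})_+$. Comparing $P_i$ with the separate path, and $P_i$ and $P_j$ with the two crossing paths, gives

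$$U_{t,i}\le\Delta_{t,i}+nT,\qquad U_{t,i}+U_{t,j}\le\Delta_{t,i}+\Delta_{t,j}+2T\ \text{ for adjacent }i,j.\tag{8.2}$$

Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, every $\theta>0$ satisfies

$$\mathbb E\big[\exp(\theta(\bar x_{t,i}-x_{t,i}))\mid\text{past}\big]\le\exp(\theta^2n^3\bar x_{t,i}/2).\tag{8.3}$$

If $\Delta_{T,i}>T$, then (8.2) gives $Y_i-\Delta_{T,i}\le Y_i-U_{T,i}/(n+1)$. By (8.3) with $\theta=2/(n^3(n+1))$, these indices contribute at most $\ln(n+1)/\theta=O(n^5)$.

For the other indices we split the trials. Call trial $t$ *early* for $i$ if $U_{t,i}\le4T$. Call it *active* for $i$ if $U_{t,i}>4T$ and $\Delta_{t,i}\le T$. Both properties are determined by the past. If $\Delta_{T,i}\le T$, then every trial is early or active for $i$.

By (8.3), the part of $Y_i$ from early trials has a sub-Gaussian upper tail with variance parameter $4n^3T$. These parts contribute $O(\sqrt{n^3T\ln n})=O(n^5)$.

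Two adjacent indices cannot both have an active trial, since at the earlier of the two trials the second inequality of (8.2) would fail. So at most $\alpha$ indices ever become active. Number them in the order in which this happens, breaking ties by index.

The active part for the $k$th of these indices, taken as zero if there is none, is a martingale. By (8.2) and (8.3) its variance parameter is at most $n^3(n+1)T$. The maximum of these $\alpha$ martingales contributes $O(n^5\sqrt{\ln\alpha})$, as required.

(b) Take a digraph on $n$ vertices with terminal pairs $(s_1,t_1)$ and $(s_2,t_2)$. Join a new source to $s_1$, and join $t_2$ to a new sink. Add a chain of $n^3$ edges from $t_1$ to $s_2$, and one edge from the source to the sink.

Suppose that the disjoint paths exist. Then there is a simple path with at least $n^3$ edges. Together with the direct edge it forms an acyclic subgraph with $H=\Omega(n^3)$. Run the adversary of Theorem 1 on this subgraph with $T\ge\nu\gamma$, and give all other edges distance one. Every route still has expected length at least $\nu\gamma/T$. Hence $b_\varepsilon=\Omega(n^3/\varepsilon)$.

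Otherwise every simple path has at most $n+1$ edges, and the best path can always be taken to be simple. The proof of Theorem 4 also applies when (4.2) is minimized over the convex hull of the simple paths, using only the edges that lie on them. With $q_e=1/m$ and $\eta_e=\varepsilon$ it gives $b_\varepsilon=O(n\ln n/\varepsilon)$. ■

## 9. Conclusion

We have shown that a maximization over flows determines, up to universal constants, how well the paths of an acyclic digraph can be learned. The optimal flow serves both players. The learner takes it as its prior and reads its learning rates from it. The adversary splits it into a tree and reads from the tree which edges to correlate.

The constants in our lower bounds are very small, as is $\varepsilon_0$, and we have not tried to improve them. It would be interesting to know the best constants, and whether Theorem 1 holds for all $\varepsilon\le1$.

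Our algorithm solves a convex program in each trial. We do not know whether the same guarantees are possible in linear time per trial, which is the cost of the Weight Pushing algorithm. Finally, Theorem 11 shows only that the optimal bounds are hard to compute. It leaves open whether an efficient learner can attain them on every digraph without computing them.

## Appendix A. On Computing a Majorizing Flow

Here we prove Lemma 3(d). Let $F^*$ be the maximum of the function $F$ in (3.1).

The average of $a(x)$ over $[0,y]$ is $a(y)+1\le2a(y)$. So Jensen's inequality and Lemma 3(c) give $F^*\le12S$. Also $F^*\ge S\ge\omega(1)\max_ec_e/5$. A flow $\hat q$ with $F(\hat q)\ge(1-1/m)F^*$ can therefore be found in polynomial time by convex programming.

Fix a path $P$, and let $p=(1-1/m)\hat q+1_P/m$. The integrand of $F$ is non-increasing, so
$$F^*\ge F(p)\ge F\big((1-1/m)\hat q\big)+\frac1m\sum_{e\in P}c_e\,\omega(a(p_e)).$$
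By concavity, the first term on the right is at least $(1-1/m)^2F^*$. Hence
$$\sum_{e\in P}c_e\,\omega(a(p_e))\le2F^*.$$

Let $h$ be the average of $m$ paths, one through each edge, and put $q=(\hat q+h)/2$. This flow is positive and does not depend on $P$. It satisfies $q_e\ge p_e/2$, and so $a(q_e)\le2a(p_e)$. Therefore $M(q)\le4F^*\le48S$. ■

## Appendix B. On the Minimum of Binomial Variables

Here we prove Lemma 9. Let $g=\min\{h,\lfloor2T\rho\rfloor\}$. Then $1\le g\le T$ and $g\ge\min\{h,T\rho\}$.

Choose $g$ disjoint blocks of $\ell=\lfloor T/g\rfloor\ge T/(2g)$ coin tosses. Run a knockout tournament among $2^g$ of the variables. In round $j$, a match is won by the variable with fewer ones in block $j$, and ties are broken at random.

Let $W$ be the difference of two independent binomial variables with parameters $\ell$ and $\rho$. Different rounds use independent blocks. So in each block, the final winner has $\mathbb E|W|/2$ fewer ones than the mean in expectation.

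Put $v=\mathbb E[W^2]=2\ell\rho(1-\rho)$. Then $v\ge T\rho/(2g)\ge1/4$, and hence $\mathbb E[W^4]\le v+3v^2\le7v^2$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{v^{3/2}}{\sqrt{\mathbb E[W^4]}}\ge\sqrt{v/7}.$$
The expected total of the winner is therefore at most $T\rho-\sqrt{gT\rho/56}$, which proves the lemma. ■

## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *Conference on Learning Theory*, 2009.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. *Journal of Machine Learning Research*, 20, 2019.

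N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *Conference on Learning Theory*, 2021.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, and G. Farina. On the universal near optimality of Hedge in combinatorial settings. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2510.17099.

S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.

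A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

J. G. Kemeny, J. L. Snell, and A. W. Knapp. *Denumerable Markov Chains*. Springer-Verlag, second edition, 1976.

W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *Conference on Learning Theory*, 2010.

A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16:671–677, 1979.

E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4:773–818, 2003.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

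D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
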